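\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=28mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\s}{\bm{\sigma}}
\newcommand{\x}{\bm{\xi}}
\newcommand{\e}{\bm{\eta}}
\newcommand{\bc}{\bm{\chi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Zo}{Z_{\rm out}}

\title{\bfseries Iterated attention over noisy examples: when archetypes\\ become attractors of the exponential Hopfield network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
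\maketitle

\begin{abstract}
\noindent
An exponential Hopfield network of $N$ neurons, storing $M$ unlabelled noisy examples of each of $K$ archetypes, can reconstruct an archetype in one attention step. We prove a sharp condition for the reconstruction to survive when the step is repeated: $MI>\ln(\beta N)$, where $\beta$ is the inverse temperature of the softmax and $I$ is an explicit error exponent of a vote with log-normal weights. Above this threshold the state stays near the archetype forever. Below it the second step returns a training example, even if the first was almost perfect. The exception is due to parity: with an odd number of examples and a soft enough softmax, their majority vote is stable however noisy it is. As a consequence, the number of archetypes that can be learnt as attractors grows doubly exponentially with an even number of examples, until its logarithm reaches the order $\sqrt N$. If all archetypes must be retrieved at once, the scale $\sqrt N$ is replaced by $N^{1/3}$.
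\end{abstract}

\section{Introduction}

Since the work of Hopfield \cite{Hopfield1982} and of Amit, Gutfreund and Sompolinsky \cite{AGS1985}, a network is said to remember a pattern when the pattern is an attractor of its dynamics. Two later developments have enlarged the set of things that can be remembered in this sense. Steep interactions \cite{Krotov2016} allow exponentially many stored patterns \cite{Demircigil2017,Lucibello2024}, and in the exponential case the update is softmax attention \cite{Ramsauer2021}. Hebbian couplings built on noisy examples create attractors near archetypes that were never stored \cite{Fontanari1990,Agliari2022,Alemanno2023}, also in dense networks \cite{Agliari2023}.

Alemanno \cite{Alemanno2026} has recently combined the two, taking as keys of an exponential network $M$ examples of quality $r$ for each of $K$ archetypes. A signal-to-noise analysis of \emph{one} update gives a window of inverse temperatures $\beta$ in which the network generalizes. The window ends where the spread of the logits, $x=\beta\sqrt{N(1-r^2)}$, reaches the freezing point $\sqrt{2\ln M}$ of a random energy model (REM) \cite{Derrida1981}. The simulations of \cite{Alemanno2026} show, however, that further updates carry the state to a training example, unless the dataset entropy $\rho=(1-r^2)/(Mr^2)$ is below about $0.06$. The condition under which the network is an associative memory for its archetypes is left there as an open problem.

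We solve this problem by answering three questions: $(i)$ for which $N$, $M$ and $\beta$ the iterated dynamics retains the archetype; $(ii)$ where it goes otherwise; $(iii)$ how many archetypes can be learnt as attractors from a given number of examples.

The first update is a weighted vote of the examples, and it errs on a fraction of roughly $e^{-MI(x)}$ of the neurons, with $I$ given in Eq.\ \eqref{eq:I}. Each error moves the logits by $2\beta$. We prove that the fate of the dynamics is decided by whether there are fewer or more than $1/\beta$ errors, that is, by the line
\begin{equation}
M\,I(x)=\ln(\beta N).
\label{eq:line}
\end{equation}
With more examples than this the state never leaves the vicinity of the archetype. With fewer, it coincides with a training example from the second step on, except when $M$ is odd and $Mx$ is bounded (Theorem \ref{thm:main}). Optimizing over $\beta$, for $\ln N\ll\ln K\ll\sqrt N$, the even number of examples per class that is necessary and sufficient for learning is
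\begin{equation}
M\sim\frac{2\ln\ln K}{\ln[1/(1-r^2)]}.
\label{eq:loglog}
\end{equation}
Corollary \ref{cor:cap} gives the threshold for larger $K$, and Proposition \ref{prop:all} that for retrieving all archetypes at once. At the parameters simulated in \cite{Alemanno2026}, Eq.\ \eqref{eq:line} places the transition between $\rho=0.06$ and $0.07$.

The stability of prototypes has been studied by other methods in related models: through the moments of single-flip energy gaps in polynomial networks \cite{Cowsik2026}, and through replicas \cite{Benedetti2026} or spectral criteria \cite{Agliari2026} in pairwise ones. For continuous neurons, fixed points that average several keys are discussed in \cite{Ramsauer2021,Schimmenti2026}. Odd and even mixtures of independent patterns are known to behave differently \cite{AGS1985}; see \cite{Gayrard2025} for rigorous results on mixtures. Confining the dynamics to a Hamming ball, as we do for retrieval, is a classical strategy \cite{Komlos1988}, and the REM description of the logits is taken from \cite{Alemanno2026,Lucibello2024}. The main work here is the converse: showing that a vanishing fraction of errors is enough to single out one example.

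\section{Setting}\label{sec:setting}

The data and the dynamics are those of \cite{Alemanno2026}. The network sees neither archetypes nor labels. It stores the examples as keys and is started from a new example, the query.

\begin{definition}[Dataset]
The archetypes $\x^1,\dots,\x^K$ are independent and uniform in $\{-1,1\}^N$. The examples are $\eta^{\mu a}_i=\xi^\mu_i\chi^{\mu a}_i$, $a=1,\dots,M$, where the $\chi^{\mu a}_i$ are independent signs of mean $r$. The query $\s^{(0)}$ is a further independent example of $\x^1$, with $q$ in place of $r$. The qualities $r,q\in(0,1)$ are fixed. The parameters $K$, $M$ and $\beta>0$ depend on $N\to\infty$, and throughout
\begin{equation*}
M\le N^{O(1)},\qquad \ln K=o(N).
\end{equation*}
\end{definition}

\begin{definition}[Dynamics]
The neurons are updated in parallel by
\begin{equation*}
\sigma_i^{(t+1)}=\sgn F_i(\s^{(t)}),\qquad F_i(\s)=\sum_{\mu,a}\eta^{\mu a}_i\,e^{\beta\e^{\mu a}\cdot\s},
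\end{equation*}
and a neuron with zero field keeps its value. The magnetization is $m^{(t)}=\x^1\cdot\s^{(t)}/N$.
\end{definition}

\begin{definition}[Error exponent]
Let $x=\beta\sqrt{N(1-r^2)}$ and $x_c=\sqrt{2\ln M}$. With $z$ a standard Gaussian, set
\begin{equation}
I(x)=\max_{s\ge0}\,\E\,\psi(se^{xz}),\qquad \psi(y)=-\ln(\cosh y-r\sinh y).
\label{eq:I}
\end{equation}
\end{definition}

\begin{definition}[Selective temperatures]
The inverse temperature is \emph{selective} if
\begin{equation*}
\liminf_{N\to\infty}\frac{\beta Nqr}{\ln(KMN)}>1.
\end{equation*}
\end{definition}

The field is proportional to the gradient of the convex function $Z(\s)=\sum_{\mu,a}e^{\beta\e^{\mu a}\cdot\s}$. Every update that changes the state therefore increases $Z$, and the dynamics reaches a fixed point $\s^{(\infty)}$. If one key contributes more than half of $Z(\s)$, the update returns that key. Since $e^{-\psi(y)}=\E e^{-y\chi}$ for a sign $\chi$ of mean $r$, the function $I$ is the Chernoff exponent of a vote with weights $e^{xz}$.

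Selectivity says that the query picks out its own class. At fixed load $K=\alpha N$ it holds from $\beta\asymp\ln N/N$ upwards, which is the order of the lower edge of the window of \cite{Alemanno2026}. For $\ln K\gg\ln N$ it is necessary for retrieval, including the constant (Proposition \ref{prop:cross}).

We write whp for ``with probability tending to one''. Limits of random quantities are in probability, and $c,C$ are positive constants independent of $N$. In the proofs we pass to subsequences freely. In particular we may assume that $x$ converges in $[0,\infty]$ and that the parity of $M$ is constant. The standard results that we use are stated in Appendix \ref{app:tools} as (T1)--(T6).

\section{Analysis of the iterated dynamics}\label{sec:main}

The overlap of an example with the outcome of a vote exceeds a baseline, common to all examples, in proportion to the number of neurons at which that example is decisive. This is its influence, or Banzhaf power \cite{Banzhaf1965,ODonnell2014}. One update thus replaces the weight of each example by the exponential of $\beta N(1-r^2)$ times its influence, up to fluctuations. If close votes are rare, the weights hardly react. If they are frequent, the heaviest example takes all the weight. We first describe the weights (Lemmas \ref{lem:I}--\ref{lem:cond}), then treat these two cases (Lemma \ref{lem:trap} and Lemmas \ref{lem:gap}--\ref{lem:ties}), and collect the result in Theorem \ref{thm:main}.

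Flipping coordinates, we take $\x^1=(1,\dots,1)$ and write $\bc^a=\e^{1a}$. Let $d$ be the Hamming distance and $\Zo$ the part of $Z$ due to the wrong classes $\mu>1$.

\begin{lemma}[error exponent]\label{lem:I}
The maximum in \eqref{eq:I} is attained at a unique $s(x)>0$. The function $I$ is continuous and strictly decreasing, $I(0)=-\frac12\ln(1-r^2)$, and
\begin{equation*}
c\,e^{-x^2/2-Cx}\le I(x)\le C\,e^{-x^2/2}.
\end{equation*}
\end{lemma}
The proof is in Appendix \ref{app:I}.

\begin{lemma}[overlaps]\label{lem:over}
Each of the following holds with probability $1-o(1/K)$.
\begin{itemize}
\item[(a)] Up to $o(N)$, uniformly in $a\ne b$, the overlaps $\x^1\cdot\s^{(0)}$, $\bc^a\cdot\s^{(0)}$, $\bc^a\cdot\x^1$ and $\bc^a\cdot\bc^b$ equal $qN$, $qrN$, $rN$ and $r^2N$.
\item[(b)] Let $\beta$ be selective, let $\tilde\s$ be a state that depends only on the query and on class $1$, and let $d_N=o(N)$. Then $\Zo(\s)\le N^{-1}e^{\beta N(qr-c)}$ for all $\s$ with $d(\s,\tilde\s)\le d_N$.
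\item[(c)] If $\beta$ is selective and $\beta N\gg\ln M$, every $\bc^a$ is a fixed point.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the overlaps in (a) and those of the wrong keys with $\tilde\s$ and with the $\bc^a$; the latter have mean zero. There are $O(KM^2)$ of them. By Hoeffding's inequality each is within $4\sqrt{N\ln(KMN)}=o(N)$ of its mean, except with probability $2(KMN)^{-8}$. This gives (a). It also gives $\Zo(\s)\le KMe^{o(\beta N)}$, which is (b) by selectivity. At the state $\bc^a$, the key $\bc^a$ contributes $e^{\beta N}$ to $Z$, and all the others together at most $Me^{\beta N(r^2+o(1))}+e^{\beta Nqr}$. This gives (c).
\end{proof}

Define the levels and the weights seen from the query by
\begin{equation*}
z_a=\frac{(\bc^a-r\x^1)\cdot\s^{(0)}}{\sqrt{N(1-r^2)}},\qquad v_a=e^{xz_a},\qquad V=\sum_av_a,
\end{equation*}
and write $v(R)=\sum_{a\in R}v_a$. The quantities $z'_a,v'_a,V'$ are defined in the same way with $\x^1$ in place of $\s^{(0)}$. For selective $\beta$, Lemma \ref{lem:over} gives
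\begin{equation}
\sigma^{(1)}_i=\sgn\Big(\sum_av_a\chi^a_i+\theta_i\Big),\qquad |\theta_i|\le\theta:=\frac1N\min\{1,v_1,\dots,v_M\},
\label{eq:step}
\end{equation}
where the crosstalk $\theta_i$ depends only on the query and on the wrong classes. In the rest of this section the examples are relabelled so that $z_1\ge z_2\ge\cdots$, with ties broken by the original labels.

\begin{lemma}[level statistics]\label{lem:levels}
Let $M\to\infty$. Before relabelling, the levels can be coupled with independent standard Gaussians so that whp all errors are $O(\ln N/\sqrt N)$. Moreover:
\begin{itemize}
\item[(a)] If $x\to x_0<\infty$, then $M^{-1}\sum_af(v_a)\to\E f(e^{x_0z})$ for every continuous $f$ of polynomial growth, and whp $\sum_a(v_a-1)^2\le CMx^2$.
\item[(b)] If $x\to\infty$ and $\limsup x/x_c<1$, then $V\sim Me^{x^2/2}$. For every fixed $\delta>0$ the levels with $|z_a-x|>\delta x$ have total weight $o(V)$.
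\item[(c)] Whp $z_2\ge0.9\,x_c$ and $v_1-v_2\ge xv_2/\ln M$.
\end{itemize}
Statements (a) and (b) also hold for the primed quantities.
\end{lemma}
\begin{proof}
Given the query, the levels are i.i.d. Apply (T1) to the sums of $\chi^a_i$ over the two blocks $B_\pm=\{i:\sigma^{(0)}_i=\pm1\}$ to obtain the coupling. For $x=O(x_c)$ it changes each weight by a factor $1+o(1)$. Now (a) is the law of large numbers, together with $|v_a-1|\le x|z_a|e^{x|z_a|}$.

For (b) we may take Gaussian levels and $\delta$ small. Then $\E V=Me^{x^2/2}$. The levels with $|z_a-x|>\delta x$ contribute the fraction $\PP(|z|>\delta x)\to0$ of this mean. The contribution of the others has variance at most $e^{(1+\delta)x^2}\E V=o((\E V)^2)$.

Finally, (T2) gives $z_2\ge0.9x_c$ and $z_1-z_2\ge1/\ln M$ whp, which implies (c).
\end{proof}

The weights are functions of the votes that they multiply. The next lemma deals with this dependence.

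\begin{lemma}[conditioning on the weights]\label{lem:cond}
Let $\mathcal G$ be generated by the query, the wrong classes, and the sums of each $\bc^a$ over $B_+$ and over $B_-$. The $v_a$, $v'_a$ and $\theta_i$ are $\mathcal G$-measurable. Let $\PP_i$ be the law of the column $(\chi^a_i)_{a\le M}$ given $\mathcal G$.
\begin{itemize}
\item[(a)] $\PP_i$ is a product measure. Whp all its means are $r+O(\sqrt{\ln N/N})$, so that it is within a factor $e^{o(M)}$ of the law $\PP_0$ of i.i.d.\ signs of mean $r$.
\item[(b)] Let $Y_i\in\{0,1\}$ be an increasing function of column $i$, possibly depending on $\mathcal G$. Given $\mathcal G$, the sum $\sum_iY_i$ deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/N}$. The probability that $Y_i=0$ for all $i$ in a given set is at most the product of the individual probabilities.
\end{itemize}
\end{lemma}
\begin{proof}
Given $\mathcal G$, the restrictions of the examples to the blocks are independent, and each is a uniformly random arrangement of a given number of plus and minus signs. The means in (a) are the block averages, to which Hoeffding's inequality applies. Part (b) is (T3).
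\end{proof}

\begin{lemma}[a trap around the archetype]\label{lem:trap}
Let $\beta$ be selective, let $D\ge0$ satisfy $\beta D\to0$, and put $\delta_N=e^{2\beta D}-1+1/N$. Call a neuron \emph{weak} if $\sum_av_a\chi^a_i\le\delta_NV$ or $\sum_av'_a\chi^a_i\le\delta_NV'$. On the events of Lemma \ref{lem:over}, with $\tilde\s=\s^{(0)}$ and $\tilde\s=\x^1$, if at most $D$ neurons are weak then $d(\s^{(t)},\x^1)\le D$ for all $t\ge1$.
\end{lemma}
\begin{proof}
By \eqref{eq:step}, only weak neurons can be wrong at $t=1$. Suppose $d(\s,\x^1)\le D$, and note that $D=o(N)$. Then $e^{\beta\bc^a\cdot\s-\beta rN}$ is within a factor $e^{2\beta D}$ of $v'_a$, and $e^{-\beta rN}\Zo(\s)\le V'/N$. Hence $e^{-\beta rN}F_i(\s)\ge\sum_av'_a\chi^a_i-\delta_NV'$, and again only weak neurons can be wrong after the update.
\end{proof}

For the converse, define the overlap gaps after one step and the probability of a close vote:
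\begin{equation*}
\Delta_{ab}=(\bc^a-\bc^b)\cdot\s^{(1)},\qquad
\Pi_j=\min_{1\le i\le N}\PP_i\Big(\Big|\sum_{a\ne1,j}v_a\chi^a_i+\theta_i\Big|<v_1-v_j\Big).
\end{equation*}

\begin{lemma}[from weights to overlaps]\label{lem:gap}
Whp, for all $2\le j\le b\le M$,
\begin{equation*}
\Delta_{1b}\ge(1-r^2)N\,\Pi_j-C\sqrt{N\ln N}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $X$ and $Y$ be the indicators of $\chi^a_i=1$ and of $\sigma^{(1)}_i=1$. Then $\chi^a_i\sigma^{(1)}_i=4XY-2X-2Y+1$, and $XY$, $X$, $Y$ are increasing functions of column $i$. By Lemma \ref{lem:cond}(b), whp every $\bc^a\cdot\s^{(1)}$ is within $C\sqrt{N\ln N}$ of its conditional mean.

Fix $a<b$. Let $f_{+-}$ and $f_{-+}$ be the values of the sign in \eqref{eq:step} when $(\chi^a_i,\chi^b_i)$ is set to $(+,-)$ and to $(-,+)$. Each of these two patterns has probability $(1-r^2)/4+O(\sqrt{\ln N/N})$, so
\begin{equation*}
\E_i\big[(\chi^a_i-\chi^b_i)\sigma^{(1)}_i\big]=\tfrac12(1-r^2)\,\E_i[f_{+-}-f_{-+}]+O(\sqrt{\ln N/N}).
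\end{equation*}
The difference $f_{+-}-f_{-+}$ is nonnegative because $v_a\ge v_b$. For $(a,b)=(1,j)$ it equals $2$ on the event defining $\Pi_j$. Sum over $i$ and use $\Delta_{1b}=\Delta_{1j}+\Delta_{jb}$.
\end{proof}

It remains to bound $\Pi_j$ from below. The interval to be hit lies in the tail of the vote, and it may be much shorter than a typical weight. We set aside a small \emph{reserve} of examples, and choose their signs so as to steer the sum into the interval. The hypothesis is that, for some fixed $\eps\in(0,1)$,
\begin{equation}
M\,I\big((1-\eps)x\big)\le(1-\eps)\ln(\beta N).
\label{eq:below}
\end{equation}

\begin{lemma}[close votes]\label{lem:close}
Let $\beta$ be selective, let \eqref{eq:below} hold and let $M\to\infty$. Suppose that $M$ is even or $Mx\to\infty$.
\begin{itemize}
\item[(a)] If $x\to x_0<\infty$, whp $\Pi_2\ge(\beta N)^{-1+\eps/2}$.
\item[(b)] If $x\to\infty$ and $x\le x_c/2$, whp $\Pi_2\ge N^{-o(1)}$.
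\item[(c)] If $x\ge x_c/2$, for every $\gamma>0$ there is a fixed $j$ such that $\Pi_j\ge N^{-o(1)}$ with probability at least $1-\gamma-o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}[Proof of (a)]
Here $MI(x_0)\le(1-\eps+o(1))\ln(\beta N)$, and in particular $M=O(\ln N)$. It suffices to prove $\Pi_2\ge e^{-M(I(x_0)+o(1))}$, and by Lemma \ref{lem:cond}(a) we may work under $\PP_0$. Put $g=v_1-v_2$. Whp $g\ge x/\ln M$.

\emph{The reserve.} Let $\delta=M^{-1/4}$ if $M$ is even and $\delta=\max\{M^{-1/4},(Mx)^{-1/2}\}$ if $M$ is odd; thus $\delta\to0$. Let $R$ consist of the examples with original label at most $\delta M$ and level in $[-1,1]$, omitting the highest if necessary to make $|R|$ even. Since $\delta M\ge M^{3/4}$, the Gaussian coupling gives the following whp. The examples $1$ and $2$ are not in $R$. Consecutive levels of $R$ differ by at most $M^{-1/2}$. At least $c\delta M$ of them lie in each of $[-1,-\frac12]$ and $[\frac12,1]$.

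Consecutive weights of $R$ therefore differ by at most $xe^xM^{-1/2}<g$. The weight of the upper half of $R$ exceeds that of the lower half by an amount
\begin{equation*}
\lambda\ge c\,\delta Mx\ge c\,xM^{3/4},
\end{equation*}
and $\lambda\to\infty$ if $M$ is odd. Give plus signs to the lower half and minus signs to the upper half, and move to the opposite configuration by exchanging neighbouring signs. The sum $\sum_{a\in R}v_a\chi^a$ goes from $-\lambda$ to $\lambda$ in steps shorter than $2g$. It thus comes at distance less than $g$ from every point of $[-\lambda,\lambda]$.

Let $O$ be the complement of $R\cup\{1,2\}$ and $S=\sum_{a\in O}v_a\chi^a$. Selectivity gives $x\gg N^{-1/2}$, so $\theta\le\lambda/2$. Whenever $|S|\le\lambda/2$, some configuration of the reserve realizes the event defining $\Pi_2$. That configuration has probability at least $((1-r)/2)^{|R|}=e^{-o(M)}$. It remains to show
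\begin{equation}
\PP_0(|S|\le\lambda/2)\ge e^{-M(I(x_0)+o(1))}.
\label{eq:coarse}
\end{equation}

\emph{The case $x_0>0$.} Let $\Psi(s)=\sum_{a\in O}\psi(sv_a)=-\ln\E_0e^{-sS}$. The examples outside $O$ have total weight $o(M)$ and $|\psi(y)|\le y$, so $\Psi(s)/M\to\E\psi(se^{x_0z})$ by Lemma \ref{lem:levels}(a). By concavity the maximizer $\hat s$ of $\Psi$ tends to $s(x_0)$, and $\Psi(\hat s)/M\to I(x_0)$. Under the product measure with density $e^{\Psi(\hat s)-\hat sS}$, the sum $S$ has mean $\Psi'(\hat s)=0$ and variance at most $\sum_av_a^2=O(M)$. By Chebyshev's inequality,
\begin{equation*}
\PP_0(|S|\le M^{2/3})\ge\tfrac12e^{-\Psi(\hat s)-\hat sM^{2/3}}.
\end{equation*}
Since $M^{2/3}\ll\lambda$, this gives \eqref{eq:coarse}.

\emph{The case $x_0=0$.} Let $\iota\in\{0,1\}$ be the parity of $M$, which is also that of $|O|$. By Stirling's formula the event $\sum_{a\in O}\chi^a=\iota$ has probability $(1-r^2)^{M/2}e^{o(M)}=e^{-M(I(0)+o(1))}$. Given this event, $S$ has mean $\iota\,v(O)/|O|=\iota(1+o(1))$ and variance at most $2\sum_a(v_a-1)^2\le CMx^2$. Both the mean and the standard deviation are $o(\lambda)$, and \eqref{eq:coarse} follows.
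\end{proof}

\begin{proof}[Proof of (b) and (c)]
Now $x\to\infty$. We have $\ln(\beta N)\le x\ln N$, so \eqref{eq:below} and Lemma \ref{lem:I} give $M\le e^{(1-\eps)x^2/2}\ln N$ for large $N$. When $x=O(x_c)$, the Gaussian coupling and Markov's inequality then give
\begin{equation}
\#\{a:z_a\ge(1-\eps/3)x\}=o(\ln N),
\label{eq:few}
\end{equation}
because $Me^{-(1-\eps/3)^2x^2/2}\le e^{-\eps x^2/6}\ln N$.

Suppose that a set $R$, not containing $1$ or $j$, satisfies
\begin{equation}
|R|=o(\ln N),\qquad \max_{a\in R}v_a<v_1-v_j,\qquad v_1+v(R)\ge2V/3.
\label{eq:reserve}
\end{equation}
Whatever the signs outside $R\cup\{1,j\}$, their weighted sum plus $\theta_i$ is less than $v(R)+v_1-v_j$ in absolute value. Turning the signs of $R$ from minus to plus one at a time moves their sum from $-v(R)$ to $v(R)$, in steps shorter than $2(v_1-v_j)$. One of these configurations realizes the event defining $\Pi_j$. Hence $\Pi_j\ge((1-r)/3)^{|R|}=N^{-o(1)}$, and it suffices to find such a set.

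In case (b) take $j=2$ and $R=\{a:|z_a-x|\le\eps x/3\}$. The first condition in \eqref{eq:reserve} follows from \eqref{eq:few}, and the third from Lemma \ref{lem:levels}(b). The levels in $R$ are at most $2x_c/3$. By Lemma \ref{lem:levels}(c), $R$ does not contain $1$ or $2$, and $v_1-v_2\ge xe^{0.9xx_c}/\ln M>e^{2xx_c/3}$.

In case (c), (T2) gives
\begin{equation*}
\frac{v_2+v_j}{v_1}\le e^{-x_c(z_1-z_2)/2}+e^{-x_c(z_1-z_j)/2}\ \xrightarrow{\ d\ }\ \sqrt{\Gamma_1/\Gamma_2}+\sqrt{\Gamma_1/\Gamma_j}.
\end{equation*}
Fix $j\ge4$ so large that the limit is below $1$ with probability at least $1-\gamma$. We claim that a set $T$ made of the $o(\ln N)$ highest levels has weight $(1-o(1))V$. Since $v_j\le V/4$, the set $R=T\setminus\{1,j\}$ then satisfies \eqref{eq:reserve} whenever $v_2+v_j<v_1$.

The share of the weight carried by the highest levels is nondecreasing in $x$, so it suffices to prove the claim at a smaller value of $x$. If $x\ge(1+\eps/4)x_c$, use the value $(1+\eps/4)x_c$ and (T2), with $|T|=\min\{M,\lceil\ln\ln N\rceil\}$. Otherwise use the value $(1-\eps/4)x\le(1-\eps^2/16)x_c$ and Lemma \ref{lem:levels}(b), with $T$ the set in \eqref{eq:few}.
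\end{proof}

In case (c) several leading examples may have the same influence, as happens when three comparable weights dominate. Fluctuations then separate them.

\begin{lemma}[no ties at the top]\label{lem:ties}
Let $\beta$ be selective, $M\to\infty$ and $x\to\infty$. For fixed $a<b$, whp $|\Delta_{ab}|\ge\sqrt{N/x}$.
\end{lemma}
\begin{proof}
Let $J=\{i:\chi^a_i\ne\chi^b_i\}$. With the notation of the proof of Lemma \ref{lem:gap}, split $J$ into the sets $J^\pm$, where $f_{+-}=f_{-+}=\pm1$, and the remaining set $J^0$, where $\sigma^{(1)}_i=\chi^a_i$.

A neuron of $J$ with $S_i:=\sum_{k\ne a,b}v_k\chi^k_i>\theta$ belongs to $J^+\cup J^0$. The means of the signs are positive, so $\PP_i(S_i\ge0)\ge\frac12$, and (T4) gives $\PP_i(S_i>\theta)\ge\frac12-o(1)$. Let $X_a$, $X_b$, $Y$ be the indicators of $\chi^a_i=1$, $\chi^b_i=1$ and $S_i>\theta$. The indicator of $\{i\in J,\,S_i>\theta\}$ is $X_aY+X_bY-2X_aX_bY$. By Lemma \ref{lem:cond}(b), whp $J^+\cup J^0$ has at least $2cN$ elements in each of the blocks $B_+$ and $B_-$.

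Now condition instead on the query, on all the levels, on $\bc^a+\bc^b$ and on all other examples. This fixes $J^\pm$ and $J^0$. The signs $\omega_i=\chi^a_i\sigma^{(0)}_i$, $i\in J$, are uniformly distributed subject to their sum, which is $(\bc^a-\bc^b)\cdot\s^{(0)}/2=o(N)$ whp. We have
\begin{equation*}
\Delta_{ab}=2|J^0|+2\sum_{i\in J}u_i\omega_i,\qquad u_i=\pm\sigma^{(0)}_i\text{ on }J^\pm,\quad u_i=0\text{ on }J^0.
\end{equation*}
The sum has mean $o(N)$ and variance $O(N)$. If $|J^0|\ge cN$, then whp $\Delta_{ab}\ge cN$. Otherwise each of the values $u_i=1$ and $u_i=-1$ occurs at least $cN$ times. By (T5) the sum is then asymptotically normal with variance of order $N$, so it falls in a given interval of length $o(\sqrt N)$ with probability $o(1)$.
\end{proof}

\begin{theorem}[attractor condition]\label{thm:main}
Let $\beta$ be selective and fix $\eps\in(0,1)$.
\begin{itemize}
\item[(i)] \emph{Retrieval.} If $M\,I((1+\eps)x)\ge(1+\eps)\ln(\beta N)$, then whp
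\begin{equation*}
m^{(t)}\ge1-\frac1{\beta N}=1-o(1)\qquad\text{for all }t\ge1.
\end{equation*}
\item[(ii)] \emph{Memorization.} Let $M\,I((1-\eps)x)\le(1-\eps)\ln(\beta N)$ and $M\to\infty$, and suppose that $M$ is even or $Mx\to\infty$. Then whp there is an example $\e^{1a}$ such that
\begin{equation*}
\s^{(t)}=\e^{1a}\qquad\text{for all }t\ge2,
\end{equation*}
and so $m^{(\infty)}\to r$. If $\limsup x/x_c<1$, then nevertheless $m^{(1)}\to1$.
\item[(iii)] \emph{Pinning.} If $M$ is odd, possibly bounded, and $Mx\to0$, then whp $\s^{(t)}$ equals the majority vote $\bar\s=\sgn\sum_a\e^{1a}$ for all $t\ge1$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The hypothesis forces $M\to\infty$. Suppose first that $x\to x_0<\infty$, and apply Lemma \ref{lem:trap} with $D=N(\beta N)^{-1-\eps/2}$. With $s=s(x_0)$, Lemmas \ref{lem:levels}(a) and \ref{lem:cond}(a) give
\begin{equation*}
\PP_i\Big(\sum_av_a\chi^a_i\le\delta_NV\Big)\le\exp\Big[s\delta_NV-\sum_a\psi(sv_a)+o(M)\Big]=e^{-M(I(x_0)-o(1))},
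\end{equation*}
and the same bound holds for the primed weights. The conditional mean of the number of weak neurons is thus at most $N(\beta N)^{-1-\eps+o(1)}=o(D)$. Markov's inequality and Lemma \ref{lem:trap} give $1-m^{(t)}\le2D/N$ for all $t\ge1$.

If $x\to\infty$, Lemma \ref{lem:I} gives $M\ge e^{(1+\eps)x^2/2}\ln N$ for large $N$, so Lemma \ref{lem:levels}(b) applies. All but $o(V)$ of the weight is carried by levels below $(1+\eps/4)x$, and for these
\begin{equation*}
\frac{v_a}{V}\le\frac{2e^{-\eps x^2/4}}{\ln N}=o\Big(\frac1{\ln N}\Big).
\end{equation*}
The same holds for the primed weights. By Hoeffding's inequality each neuron is weak with conditional probability at most $N^{-2}$. Lemma \ref{lem:trap} applies with $D=0$.

(ii) Let $a^*$ maximize $\bc^a\cdot\s^{(1)}$. We claim that
\begin{equation}
\sum_{b\ne a^*}e^{-\beta\Delta_{a^*b}}\to0.
\label{eq:winner}
\end{equation}
In case (a) of Lemma \ref{lem:close} we have $\beta N=O(\sqrt N)$, so $N\Pi_2\gg\sqrt{N\ln N}$. Lemma \ref{lem:gap} gives $\beta\Delta_{1b}\ge c(\beta N)^{\eps/2}$ for all $b\ge2$. Since $M=O(\ln(\beta N))$, \eqref{eq:winner} follows. In cases (b) and (c), Lemma \ref{lem:gap} gives $\beta\Delta_{1b}\ge N^{1/2-o(1)}$ for all $b\ge j$, with $j=2$ in case (b). So $a^*<j$ and the terms $b\ge j$ are negligible. For the finitely many others, Lemma \ref{lem:ties} gives $\beta\Delta_{a^*b}\ge\sqrt x\to\infty$. As $\gamma$ is arbitrary, \eqref{eq:winner} holds in all cases.

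Next we bound the wrong classes at $\s^{(1)}$. Let $\tilde\s$ be given by \eqref{eq:step} with $\theta_i=0$; it does not depend on them. By (T4), $\s^{(1)}$ and $\tilde\s$ differ at a given neuron with conditional probability $O(M^{-1/2})$. Hence whp $d(\s^{(1)},\tilde\s)\le NM^{-1/4}$, and Lemma \ref{lem:over}(b) gives $\Zo(\s^{(1)})\le e^{\beta Nqr}$. The state $\tilde\s$ maximizes $\sum_av_a\bc^a\cdot\s$ over all $\s$, so
\begin{equation*}
\bc^{a^*}\cdot\s^{(1)}\ge\frac1V\sum_av_a\,\bc^a\cdot\tilde\s-o(N)\ge\frac1V\sum_av_a\,\bc^a\cdot\x^1-o(N)=rN-o(N).
\end{equation*}
Together with \eqref{eq:winner}, this shows that $\bc^{a^*}$ contributes more than half of $Z(\s^{(1)})$. Therefore $\s^{(2)}=\bc^{a^*}$. In all three cases $\beta N\gg\ln M$, so this is a fixed point by Lemma \ref{lem:over}(c).

If $\limsup x/x_c<1$, then $v_1/V\to0$ by Lemma \ref{lem:levels}. The argument of the sign in \eqref{eq:step}, divided by $V$, has conditional mean $r+o(1)$ and variance at most $v_1/V$. Hence $m^{(1)}\to1$.

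(iii) Let $\s$ be either $\s^{(0)}$ or $\bar\s$, and use the original labels. Each $\bc^a\cdot\s$ is a sum of $N$ i.i.d.\ signs, and its mean $\ell$ does not depend on $a$. We have $\ell\ge qrN$, since for $\bar\s$ the mean is $N\,\E|M^{-1}\sum_a\chi^a_1|\ge rN$. Moreover $\E\sum_a\beta|\bc^a\cdot\s-\ell|\le M\beta\sqrt N\to0$. With Lemma \ref{lem:over}(b), this gives
\begin{equation*}
\max_i\Big|e^{-\beta\ell}F_i(\s)-\sum_a\chi^a_i\Big|\to0.
\end{equation*}
A sum of an odd number of signs has modulus at least one. Both states are therefore mapped to $\bar\s$.
\end{proof}

The theorem identifies a route to memorization that is different from the freezing of the REM. Take $K=\alpha N$ and $\beta=N^{-3/4}$, in the middle of the window of \cite{Alemanno2026}, and an even $M$ with $1\ll M\ll\ln N$. The weights seen from the query are uniform up to a factor $1+o(1)$, and the first step has $m^{(1)}\to1$. The small differences between the weights decide the tied votes, and at the second step this is enough for one example to take over. With one more example per class there are no ties, and the majority vote is kept forever.

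\begin{remark}[fixed number of examples]\label{rem:fixed}
Part (ii) allows $M$ to diverge arbitrarily slowly. By a diagonal argument it also describes the limit $N\to\infty$ followed by $M\to\infty$. With $K$ and $\beta$ as above, the probability of memorization tends to one in this double limit along even $M$, although $\rho\to0$. For every fixed odd $M$ the majority vote is retrieved, however large $\rho$ is. There is thus no critical dataset entropy independent of $N$. In terms of $\rho$, the line \eqref{eq:line} reads
\begin{equation*}
\rho_c=\frac{(1-r^2)\,I(x)}{r^2\ln(\beta N)}.
\end{equation*}
\end{remark}

\section{Learning capacity}\label{sec:cap}

We now optimize over the temperature. The condition in Theorem \ref{thm:main}(i) favours small $\beta$, so we first show that $\beta$ cannot be lowered below the selective range.

\begin{proposition}[crosstalk]\label{prop:cross}
If $\ln K\gg\ln N$ and $\limsup\beta Nqr/\ln K<1$, then whp $m^{(t)}\le(1+q)/2+o(1)$ for all $t$.
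\end{proposition}
\begin{proof}
For a uniform key $\e$ and a fixed state $\s$ we have $\E[\sigma_i\eta_ie^{\beta\e\cdot\s}]=\sinh\beta\cosh^{N-1}\beta\ge\beta$.

Suppose $\beta N\ge1$. Since $\beta\to0$, we have $N\beta^2=o(\ln K)$. Given the query, the contribution of the wrong classes to $\sigma^{(0)}_iF_i(\s^{(0)})$ has mean at least $(K-1)M/N$ and variance at most $KM^2e^{2N\beta^2}=M^2K^{1+o(1)}$. The contribution of class $1$ is at most $MK^{1-c}$ in modulus, by Lemma \ref{lem:over}(a). Since $N=K^{o(1)}$, Chebyshev's inequality and a union bound over $i$ show that whp the query is a fixed point.

Suppose $\beta N\le1$, and let $G_i(\s)=F_i(\s)-\sum_{\mu,a}\eta^{\mu a}_i$. Each class contributes at most $2M\beta N$ in modulus to $\sigma_iG_i(\s)$, and each wrong class contributes at least $M\beta$ on average. By Hoeffding's inequality, $\sigma_iG_i(\s)>0$ for all $i$ and $\s$, except with probability $N2^Ne^{-cK/N^2}\to0$. A neuron with $\sigma^{(0)}_i=-1$ and $\sum_{\mu,a}\eta^{\mu a}_i\le0$ then never flips. By the central limit theorem over the classes, these neurons form a fraction $(1-q)/4+o(1)$ of the total.
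\end{proof}

An attractor should attract every query at least as good as a given one. We say that the archetypes are \emph{learnt} if there is a choice of $\beta=\beta_N$ for which $m^{(\infty)}\to1$ from queries of every fixed quality $q'\in[q,1)$. At the edge of the selective range, $x$ equals
\begin{equation*}
x_K=\frac{\sqrt{1-r^2}}{qr}\,\frac{\ln K}{\sqrt N}.
\end{equation*}

\begin{corollary}[number of examples needed]\label{cor:cap}
Let $\ln K\gg\ln N$ and $M\to\infty$, and fix $\eps\in(0,1)$.
\begin{itemize}
\item[(i)] The archetypes are learnt if $M\,I((1+\eps)x_K)\ge(1+\eps)\ln\ln K$. They are also learnt if $M$ is odd and $Mx_K\to0$.
\item[(ii)] They are not learnt if $M\,I((1-\eps)x_K)\le(1-\eps)\ln\ln K$ and either $M$ is even or $Mx_K\to\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i) take $x=(1+\eps/3)x_K$. This is selective for every $q'\ge q$, and $\ln(\beta N)=\ln\ln K+O(1)$. Apply Theorem \ref{thm:main}(i) with $\eps/3$, or Theorem \ref{thm:main}(iii), noting that the magnetization of the majority vote tends to one.

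For (ii), retrieval from quality $q$ requires $\liminf x/x_K\ge1$ by Proposition \ref{prop:cross}. Then $\beta$ is selective for every $q'>q$. Since $I$ is decreasing, Theorem \ref{thm:main}(ii) applies with $\eps/2$, and $m^{(\infty)}\to r$ from such queries.
\end{proof}

For $\ln K\ll\sqrt N$ we have $x_K\to0$, and the corollary gives \eqref{eq:loglog}. It can also be read as a capacity $K_c$ at given $M$, with a crossover at
\begin{equation*}
M_*=\frac{\ln N}{\ln[1/(1-r^2)]}.
\end{equation*}
For even $M$ with $\ln\ln N\ll M\le M_*$ the capacity is doubly exponential, $\ln\ln K_c\sim MI(0)$. For $\liminf M/M_*>1$, and either parity,
\begin{equation*}
\ln K_c\sim qr\sqrt{\frac N{1-r^2}}\;I^{-1}\Big(\frac{\ln N}{2M}\Big).
\end{equation*}
When $M\gg\ln N$ this becomes
\begin{equation*}
\ln K_c\sim qr\sqrt{\frac{2N\ln(M/\ln N)}{1-r^2}}.
\end{equation*}
At $q=r$ this is the one-step estimate of \cite{Alemanno2026} with $M$ replaced by $M/\ln N$. For odd $M$ the dependence on $M$ is not monotone. If $\sqrt N/\ln N\ll\ln K\ll\sqrt N$, learning succeeds for $1\ll M\ll1/x_K$, fails for $1/x_K\ll M\le(1-\eps)M_*$, and succeeds again for $M\ge(1+\eps)M_*$.

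These results concern a typical archetype. Give now an independent query to each archetype. We say that they are \emph{simultaneously learnt} if the definition above holds for the smallest of the $K$ final magnetizations. For stored patterns the corresponding requirement changes at most the rate of an exponential capacity \cite{Demircigil2017,Lucibello2024}. Here it changes the power of $N$.

\begin{proposition}[all archetypes at once]\label{prop:all}
Let $\ln K\gg\ln N$, $M\gg\ln N$ and
\begin{equation*}
\kappa=\Big(\frac{q^2r^2N\ln^2M}{2(1-r^2)}\Big)^{1/3}.
\end{equation*}
The archetypes are simultaneously learnt if $\limsup\ln K/\kappa<1$, and they are not if $\liminf\ln K/\kappa>1$.
\end{proposition}
\begin{proof}
Put $u=\sqrt{2\ln K}$, so that $x_Ku/\ln M=(\ln K/\kappa)^{3/2}$. Note that $M=K^{o(1)}$. We use the original labels.

In the first case choose $\eps>0$ and a selective $\beta$ with $x\le2x_K$ and $xu\le(1-\eps)\ln M$. Then $x\le N^{-1/8}$ for large $N$. It suffices to show that retrieval of $\x^1$ fails with probability $o(1/K)$. By (T6), outside an event of this probability all levels are at most $(1+\eps)u$, so that $v_a\le M^{1-\eps^2}$. By Hoeffding's inequality, the probability that $k$ levels exceed $1/x$ in modulus is at most
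\begin{equation*}
(2Me^{-c/x^2})^k\le e^{-ck/(2x^2)}\le K^{-ck/\ln^2M}.
\end{equation*}
This is $o(1/K)$ for $k=\lceil C\ln^2M\rceil$. Thus all weights lie in $[1/e,e]$, apart from $o(M)$ examples of total weight $o(M)$. The same holds for the primed weights. By Lemma \ref{lem:over}(a), the means of the $\PP_i$ are $r+o(1)$ with probability $1-o(1/K)$.

Apply Lemma \ref{lem:trap} with $D=\lceil\ln K\rceil$, for which $\beta D=O(\ln^2K/N)\to0$. Each neuron is weak with conditional probability at most $e^{-cM}\le N^{-2}$. Being weak is a decreasing event of the column. By Lemma \ref{lem:cond}(b), there are $D$ or more weak neurons with probability at most $N^DN^{-2D}=o(1/K)$.

In the second case, by Proposition \ref{prop:cross}, a successful $\beta$ has $\liminf x/x_K\ge1$. Hence $xu\ge(1+\eps)\ln M$ for some $\eps\in(0,1)$, and $\beta$ is selective for queries of quality $q'>q$. By (T6), the event
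\begin{equation*}
z_1\ge(1-\eps/4)u,\qquad z_a\le\eps u/8\quad\text{for all }a\ge2
\end{equation*}
has probability $K^{-(1-\eps/4)^2+o(1)}\gg1/K$. The classes with their queries are independent, so whp the event occurs in some class. In that class $v_1/v_a\ge M^{1+\eps/4}$ for all $a\ge2$. Lemma \ref{lem:over} holds whp for all classes at once. The first update therefore returns an example, which is a fixed point of magnetization $r+o(1)$.
\end{proof}

\begin{remark}[the role of the sign]\label{rem:sign}
Without the sign, as in \cite{Ramsauer2021}, the update is $\s\mapsto F(\s)/Z(\s)$ on $[-1,1]^N$. Its Jacobian is $\beta$ times the covariance of the keys under the softmax, as in deterministic annealing \cite{Rose1990}. Consider a linearly stable fixed point at which class $1$ has at least half of the weight, and no example has more than half of the weight of that class. The first property requires $e^{2\beta N}\ge K-1$. By Lemma \ref{lem:over}(a), the covariance within the class has trace at least $(1-r^2-o(1))N/2$, and its rank is below $M$. The full covariance dominates half of it, so stability requires $\beta N(1-r^2-o(1))\le4M$. Hence
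\begin{equation*}
M\ge\tfrac18(1-r^2-o(1))\ln(K-1),
\end{equation*}
which is exponentially more than \eqref{eq:loglog}.
\end{remark}

\section{Comparison with numerical results}

We have run no new simulations, but the line \eqref{eq:line} can be compared with those of \cite{Alemanno2026}. They use $N=4000$, $M=16$, $K=800$, $\beta=0.012$ and $q=r=(1+16\rho)^{-1/2}$, so that $\ln(\beta N)\simeq3.9$. Gaussian quadrature of \eqref{eq:I} gives
\begin{center}
\begin{tabular}{cccc}
$\rho$ & $r$ & $x$ & $MI(x)$\\\hline
$0.06$ & $0.71$ & $0.53$ & $4.3$\\
$0.07$ & $0.69$ & $0.55$ & $3.7$
\end{tabular}
\end{center}
The line is crossed between these two values. In \cite{Alemanno2026} the archetype is retrieved up to $\rho\simeq0.06$, and convergence is slowest between $0.06$ and $0.08$. No parameter is fitted. Since Theorem \ref{thm:main} is asymptotic and ignores factors subexponential in $M$, the agreement at $M=16$ is only indicative. These simulations have $Mx>8$, outside the range in which we prove a parity effect.

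\section{Conclusions and outlook}

We have found the condition under which an exponential Hopfield network, storing only noisy examples, has attractors at the archetypes. Apart from the pinned regime of odd $M$, it is $MI(x)>\ln(\beta N)$, and when it fails two updates suffice to reach a training example.

\paragraph{For Hopfield networks.} $(i)$ Archetypes can be learnt as attractors from very few examples: of order $\ln\ln K$ per class, as long as $\ln K=O(\sqrt N)$. $(ii)$ This economy relies on the sign in the update, without which order $\ln K$ examples are needed (Remark \ref{rem:sign}). $(iii)$ With polynomially many examples, the logarithm of the capacity is $N^{1/2+o(1)}$ for a typical archetype and $N^{1/3+o(1)}$ for all of them.

\paragraph{For attention layers.} $(i)$ Nearly uniform attention at one layer does not prevent complete condensation at the next. The relevant quantity is the number of close votes, in units of $1/\beta$. $(ii)$ A second application of the same layer can lower the overlap with the archetype from $1-o(1)$ to that of a single example.

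\medskip
Some ranges are not covered by Theorem \ref{thm:main}: the critical line itself; odd $M$ below that line with $Mx$ of order one; and, for polynomial $K$, a bounded factor in $\beta$ between the crosstalk edge of \cite{Alemanno2026} and the selective range. We have kept $r$ fixed and the dynamics parallel and noiseless. Thermal noise smooths the close votes that drive the collapse, and it would be interesting to know how it moves the line \eqref{eq:line}. The same question can be asked for hierarchical data, where each level of the hierarchy should have its own threshold.

\appendix
\section{Properties of the error exponent}\label{app:I}

We prove Lemma \ref{lem:I}. With $\tanh h=r$ we have $\psi(y)=\ln\cosh h-\ln\cosh(h-y)$. Thus $\psi(0)=0$, $\psi'(0)=r$ and $-1\le\psi''<0$. With $L=\ln[2/(1-r)]$, for $y\ge0$,
\begin{equation*}
\max\{ry-y^2/2,\,-y\}\le\psi(y)\le\min\{ry,\,L-y\}.
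\end{equation*}
The function $\E\psi(se^{xz})$ is jointly continuous in $(s,x)$ and strictly concave in $s$. It has positive slope at $s=0$ and is negative for $s>L$. This gives the unique maximizer and the continuity of $I$. Also $I(0)=\psi(h)=-\frac12\ln(1-r^2)$.

For $x'>x$, the variable $se^{x'z}$ has the law of $s'e^{xz}Y$, where $s'>0$ and $Y$ is independent, non-constant and of mean one. The strict Jensen inequality gives $I(x')<I(x)$.

Let $\Phi$ be the Gaussian distribution function. Using $\psi(y)\le ry$ for $z\le x$ and $\psi(y)\le L-y$ for $z>x$,
\begin{equation*}
\E\psi(se^{xz})\le\tfrac12(r-1)se^{x^2/2}+L\,\Phi(-x)\le Le^{-x^2/2}.
\end{equation*}
For the lower bound, fix $A$ with $r\Phi(A)/2>\Phi(-A)$ and take $s=re^{-x(x+A)}$. For $z\le x+A$ we have $y=se^{xz}\le r$, and so $\psi(y)\ge ry/2$. Elsewhere $\psi(y)\ge-y$. Hence
\begin{equation*}
I(x)\ge se^{x^2/2}\big[r\Phi(A)/2-\Phi(-A)\big]=c\,e^{-x^2/2-Ax}.
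\end{equation*}

\section{Standard results used in the proofs}\label{app:tools}

\begin{itemize}
\item[(T1)] \emph{Gaussian coupling} \cite{KMT}. Fix a bounded law and $B>0$. A sum of at most $N$ i.i.d.\ variables with this law can be coupled with a Gaussian of the same mean and variance so that they differ by at most $C\ln N$, except with probability $N^{-B}$.
\item[(T2)] \emph{Extremes and freezing} \cite{Bovier2006}. Let $z_1\ge z_2\ge\cdots$ be $M\to\infty$ ordered independent standard Gaussians. Then $z_j/x_c\to1$ for fixed $j$. The variables $x_c(z_1-z_j)$ converge jointly in law to $\ln(\Gamma_j/\Gamma_1)$, where the $\Gamma_j$ are the arrival times of a Poisson process of unit rate. If $x/x_c$ is a constant larger than one, the ordered normalized weights $e^{xz_a}/\sum_be^{xz_b}$ converge to a Poisson--Dirichlet law. In particular the $k$ largest have total weight $1-o(1)$ whenever $k\to\infty$.
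\item[(T3)] \emph{Negative association} \cite{JoagDev1983,Dubhashi1998}. The entries of independent uniformly permuted vectors are negatively associated, and so are increasing functions of disjoint sets of these entries. Bounded negatively associated variables obey Hoeffding's inequality, and $\PP(Y_i\le y_i\text{ for all }i)\le\prod_i\PP(Y_i\le y_i)$.
\item[(T4)] \emph{Kolmogorov--Rogozin inequality} \cite{Petrov1975}. If $n$ independent signs take each value with probability at least $p$, and $v_a>\theta$ for all $a$, then $\PP(|\sum_av_a\chi^a|\le\theta)\le C/\sqrt{pn}$.
\item[(T5)] \emph{Sampling without replacement} \cite{Erdos1959}. Consider $n\to\infty$ uniformly bounded numbers whose empirical variance is bounded away from zero. The sum of a uniform sample of $n/2+o(n)$ of them is asymptotically normal, with variance of order $n$.
\item[(T6)] \emph{Moderate deviations} \cite{Petrov1975}. Let $z$ be the standardized sum of $N$ independent, uniformly bounded variables with a common fixed positive variance. For $1\ll u\ll\sqrt N$, $\PP(z>u)=e^{-(1+o(1))u^2/2}$.
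\end{itemize}

\end{document}
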